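# Confocal diffusion: The exact minimax risk of generative modeling over function spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models for physical fields must learn a probability distribution over functions from finitely many examples. For distributions on the unit ball of a reproducing kernel Hilbert space (RKHS), the best achievable Wasserstein error has been known only up to unspecified constants, and only for particular eigenvalue decays. We determine it exactly. For every kernel with positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and every finite $p\ge1$, the minimax $W_p$ risk from $n$ samples is

$$(1+o(1))\,\max_{D\ge1}\left(\frac{\sqrt{\mu_1\cdots\mu_D}}{n}\right)^{1/D},$$

with explicit finite-sample bounds on the remainder. In particular, the risk is asymptotic to $(\beta/\log n)^\beta$ when $\mu_i\sim i^{-2\beta}$. An explicit generator attains the optimum by combining a latent diffusion step, a shrunken decoder and a rejection test. The same risk is attainable without any knowledge of the kernel, and it is unchanged when bounded support is relaxed to a moment condition. Under polynomial decay, the empirical measure does not attain it. We also obtain the sharp rate for the spectral Barron class.

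## Introduction

Diffusion models [1] are increasingly applied to data that are functions, such as velocity or strain fields [2, 3]. Wang, Dou, Shan, Liu and Lu [3] gave a statistical analysis of this problem as part of their FunDiff framework, in which functions are encoded as vectors, a latent distribution is learned, and new vectors are decoded. For distributions on an RKHS ball with $\mu_i\asymp i^{-2\beta}$, their main theorems place the minimax $W_1$ risk between constant multiples of

$$(\log n)^{-\beta}\qquad\text{and}\qquad(\log\log n/\log n)^{\beta}.$$

They also give upper bounds for exponentially decaying eigenvalues and for the Barron class.

Work on empirical measures already gives more in some cases. Lei [4] showed that the worst-case error of the empirical measure has order $(\log n)^{-\beta}$ under polynomial decay, and order $\exp(-\sqrt{2b\log n})$ when $\mu_i\asymp e^{-2bi}$. His results need only a moment of the RKHS norm. Singh and Póczos [5] bounded the minimax risk on general metric spaces through covering and packing numbers. Removing the iterated logarithm is therefore not new. These arguments lose constant factors, however, and leave the following question open:

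> *What is the exact minimax risk for an arbitrary kernel, and can one generator attain it without being told the kernel?*

We answer both parts. First, we prove upper and lower bounds whose ratio tends to one for every kernel of infinite rank, with no regularity assumption on the spectrum. This is a counterpart, for distribution learning, of Pinsker's theorem on Gaussian denoising [6]. Second, we construct an explicit optimal generator, and a version that learns the kernel-dependent quantities from the data. Third, we extend the exact risk to Lei's moment classes. Finally, we identify the correct rate in each example of [3].

## Results

We first state the exact risk and its two extensions. We then explain the decomposition behind the upper bound and work through the examples. Appendices S1 and S2 collect notation and standard tools, and Appendix S3 contains the proofs.

### Exact risk of generative models over an RKHS ball

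Let $\psi_1,\psi_2,\dots$ be orthonormal in a real separable Hilbert space $L^2$. Let $\mu_i\downarrow0$ with $\mu_1>0$, and put $a_i=\sqrt{\mu_i}$. A function $f=\sum_i\theta_ia_i\psi_i$, with the sum taken over $a_i>0$, has RKHS norm $\|f\|_{\mathcal H}^2=\sum_i\theta_i^2$. The unit ball $\mathcal B$ is an ellipsoid in $L^2$ with semi-axes $a_i$.

We observe i.i.d. functions $f^{(1)},\dots,f^{(n)}\sim P$. For $1\le p<\infty$, define

$$\mathcal R_{n,p}=\inf_{\widehat P}\ \sup_{P(\mathcal B)=1}\mathbb E\,W_p(P,\widehat P).$$

Transport costs are measured in $L^2$, and the infimum runs over all estimators, possibly randomized. We prove lower bounds for $\mathbb EW_1$ and upper bounds for $(\mathbb EW_p^p)^{1/p}$, so the results hold for the latter risk too.

For $n\ge2$, set

$$\rho_n=\max_{D\ge1}\Big(\frac{a_1\cdots a_D}{n}\Big)^{1/D},\qquad D_n=\#\{i:a_i>\rho_n\},\qquad \kappa_n=\frac{\log n}{\log(a_1/\rho_n)}.$$

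The maximum is attained at $D_n$. Since $\rho_n=a_1n^{-1/\kappa_n}$, the number $\kappa_n\le D_n$ is an effective dimension. Finally, let

$$\Psi_p(k)=k^{(2p+2)/k}\Big(1+\frac{1024}{k}\Big).$$

**Theorem 1 (Exact minimax risk over an RKHS ball).** *Whenever $\kappa_n\ge2p+2$,*

$$D_n^{-1/D_n}\Big(1-\frac2{D_n}\Big)\ \le\ \frac{\mathcal R_{n,p}}{\rho_n}\ \le\ \Psi_p(\kappa_n).$$

*If all $\mu_i$ are positive, then $\kappa_n\to\infty$, and hence*

$$\mathcal R_{n,p}=\Big(1+O\Big(\frac{\log\kappa_n}{\kappa_n}\Big)\Big)\rho_n\sim\rho_n .$$

*The implied constant depends only on $p$.*

*Proof.* See Appendices S3.1–S3.3. ∎

The generator behind Theorem 1 uses the eigenvalues and eigenfunctions. Neither is needed to attain the exact risk.

**Theorem 2 (Adaptation to an unknown kernel).** *For each $p\in[1,\infty)$ there is an estimator $\widehat P^{\rm ad}$, depending only on $p$ and the data, such that for every orthonormal system $(\psi_i)$ and every positive sequence $\mu_i\downarrow0$,*

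$$\sup_{P(\mathcal B)=1}\big(\mathbb E\,W_p^p(P,\widehat P^{\rm ad})\big)^{1/p}\sim\rho_n .$$

*Proof.* See Appendix S3.4. ∎

The next result concerns the classes studied by Lei [4], with the kernel known.

**Theorem 3 (Moment classes).** *Suppose that all $\mu_i$ are positive and $1\le p<q<\infty$. Then the minimax $W_p$ risk over $\{P:\mathbb E_P\|f\|_{\mathcal H}^q\le1\}$ is asymptotic to $\rho_n$.*

*Proof.* See Appendix S3.5. ∎

### A loss decomposition with one leading term

In [3], the loss is bounded by a reconstruction error plus a latent estimation error, and the two are balanced against each other. To obtain an exact constant, we make one term negligible.

Let $K$ be a Markov kernel that replaces $f$ by a random function with law $K_f$. Write $PK=\int K_f\,dP(f)$, and let $P_n$ be the empirical measure. Our estimator is $\widehat P=P_nK$, and

$$W_p(P,\widehat P)\le W_p(P,PK)+W_p(PK,P_nK).\tag{1}$$

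The first term is at most the distance by which $K$ moves a function. The second is small when all the laws $K_f$ lie below one measure whose mass is much smaller than $n$. The trade-off is governed by

$$H(r)=\sum_i\log_+(a_i/r),\qquad\text{which satisfies }H(\rho_n)=\log n.$$

For use in Theorem 2, the next two statements allow any ellipsoid $\mathcal B$ with nonincreasing semi-axes, not necessarily tending to zero.

**Lemma 4 (Confocal kernel).** *Let $0<r<a_1$ and $0<\delta\le1/2$, and suppose that only finitely many $a_i$ exceed $r$. For the kernel $K$ defined in Methods, there is a measure $\Lambda$ of total mass $|\Lambda|\le1000\,\delta^{-2}e^{H(r)}$ such that, for every $f\in\mathcal B$,*

$$K_f\le\Lambda\qquad\text{and}\qquad K_f\{y:\|y-f\|_2\le(1+2\delta)r\}=1 .$$

*Proof.* See Appendix S3.1. ∎

The factor multiplying $e^{H(r)}$ does not depend on the dimension or the semi-axes. This is why arbitrary spectra can be treated.

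**Proposition 5 (Risk of the generator).** *Let $n\ge1$, $k\ge2p+2$ and $\rho>0$ satisfy*

$$H(\rho)\le\log n,\qquad a_1\le\rho\,n^{1/k}.\tag{2}$$

*Take $r=\rho k^{(2p+2)/k}$ and $\delta=1/k$. Let $\widehat P=P_nK$ if $r<a_1$, and let $\widehat P$ be the point mass at zero otherwise. Then, for every $P$ on $\mathcal B$,*

$$\big(\mathbb E\,W_p^p(P,\widehat P)\big)^{1/p}\le\rho\,\Psi_p(k).$$

*Proof.* See Appendix S3.2. ∎

**Illustrative example 1: Polynomial and exponential spectra.** We evaluate $\rho_n$ in the two regimes considered in [3].

**Assumption 1 (Polynomial decay).** $\mu_i\sim c^2i^{-2\beta}$ for some $c,\beta>0$.

**Assumption 2 (Exponential decay).** $\mu_i\sim c^2\exp(-2bi^\gamma)$ for some $c,b,\gamma>0$.

**Corollary 6.** *Under Assumption 1,*

$$\mathcal R_{n,p}\sim c\Big(\frac{\beta}{\log n}\Big)^{\beta}.$$

*Under Assumption 2,*

$$\log(1/\mathcal R_{n,p})\sim L_n:=b^{\frac1{1+\gamma}}\big((1+1/\gamma)\log n\big)^{\frac\gamma{1+\gamma}}.$$

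*More precisely, $\mathcal R_{n,p}\sim ce^{-L_n}$ if $\gamma<1$, and $\mathcal R_{n,p}\sim ce^{-b/2}e^{-\sqrt{2b\log n}}$ if $\gamma=1$.*

*Proof.* See Appendix S3.6. ∎

For example, the ball $\{f:f(0)=0,\ \int_0^1f'^2\le1\}$ has $a_i\sim1/(\pi i)$, so its minimax risk is asymptotic to $1/(\pi\log n)$. Under exponential decay, $L_n$ exceeds the exponent in [3] by the factor $(1+1/\gamma)^{\gamma/(1+\gamma)}$. If the assumptions hold only up to constant factors, the resulting risks also change by at most constant factors, because $\rho_n$ is monotone and homogeneous in $(a_i)$.

The corollary also fixes the necessary latent dimension. A generator with outputs in $\operatorname{span}(\psi_1,\dots,\psi_D)$ has error at least $a_{D+1}$ on the point mass at $a_{D+1}\psi_{D+1}$. Under Assumption 1, exact optimality therefore requires $D\ge(1-o(1))\beta^{-1}\log n$. Our generator uses at most $D_n\sim\beta^{-1}\log n$ coordinates.

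A finer analysis of the empirical measure could not have proved Theorem 1.

**Proposition 7 (Reproducing the training data is suboptimal).** *Under Assumption 1, every estimator supported on the training functions has worst-case $W_1$ risk at least $(M_\beta-o(1))\rho_n$, where*

$$M_\beta=\sqrt2\,\Big(1-\frac1{2\beta}\int_0^1\log(2-u^{2\beta})\,du\Big)^{\beta}>1 .$$

*Proof.* See Appendix S3.7. ∎

**Illustrative example 2: The spectral Barron class.** Let $\Omega=[0,1]^d$. Define $\|f\|_{\rm sp}$ as the infimum of $\int\|\omega\|_1^2|\hat F(\omega)|\,d\omega$ over extensions $F(x)=\int e^{i\omega\cdot x}\hat F(\omega)\,d\omega$ of $f$ in $L^2(\mathbb R^d)$. Let $\mathcal F_s$ consist of the real functions on $\Omega$ with $\|f\|_{\rm sp}\le1$ and $\|f\|_\infty\le1$. For fixed $d$, the bound in [3] has order $(\log n)^{-1/2}$. Our lower bound and a classical entropy estimate give the correct exponent.

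**Theorem 8 (Sharp rate over the Barron class).** *The minimax $W_p$ risk over distributions on $\mathcal F_s\subset L^2(\Omega)$ has order $(\log n)^{-1/2-2/d}$, with constants depending only on $d$ and $p$.*

*Proof.* See Appendix S3.8. ∎

**Related work.** The closest statistical results are [3, 4, 5]. Explicit constants for empirical measures in $\mathbb R^d$ appear in [7].

The expression $\rho_n$ is classical in approximation theory. Gordon, König and Schütt [8] showed that it gives the entropy numbers of a diagonal operator up to a constant factor. Under various conditions on the semi-axes, $H(r)$ is also the leading term of the metric entropy of an ellipsoid [9–13]. For polynomial decay, rounding the data to an optimal net turns these results into a nonconstructive proof of the upper bound in Corollary 6. They do not supply the sharp statistical lower bound, the case of arbitrary spectra, or adaptation. The entropy exponent behind Theorem 8 is also known [14, 15].

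Several ingredients of our proofs are borrowed. The shrinkage and noise profile in $K$ come from the Gaussian test channel of reverse water-filling [16], which Donoho [9] connected to ellipsoids. Comparing $PK$ with $P_nK$ is a soft-covering argument in the sense of Wyner [17] and Han and Verdú [18]. The multiscale coupling follows [19, 20], and shell decompositions are used in [4, 5]. Random atomic priors are a standard device for lower bounds; see [21].

## Discussion

The worst-case difficulty of learning a distribution on an RKHS ball is given by one volume ratio, $\rho_n$. To first order, it does not depend on the Wasserstein exponent or on whether the kernel is known. The optimal generator constructed here both shrinks and perturbs the training functions.

These results assume that the training functions are observed completely. They concern an explicit generator, and make no claim about a trained neural network. The numerical constant in $\Psi_p$ is crude, and the bounds of Theorem 1 do not meet for a kernel of fixed finite rank. We have not determined the second-order term of the risk, the exact constant for the Barron class, or the effect of noisy observations on a grid.

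## Methods

We describe the kernel $K$, which has a radius $r$ and a tolerance $\delta$, and then its adaptive version.

### Generator architecture

**Encoder.** Let $D=\#\{i:a_i>r\}$. Put $\alpha_i=1-r^2/\mu_i$ for $i\le D$, put $\alpha_i=0$ otherwise, and let $T=\sum_i\alpha_i$. Encode $f=\sum_i\theta_ia_i\psi_i$ by $(\theta_1,\dots,\theta_D)$ and a noise level $s>0$, given by

$$s^2=\frac\delta T\Big(1+\Big\lfloor\frac1\delta\sum_{i\le D}\alpha_i\theta_i^2\Big\rfloor\Big).\tag{3}$$

Thus $s^2$ is a weighted mean square of the code, rounded upward.

**Latent diffusion.** With independent standard Gaussians $Z_i$, set

$$z_i=\sqrt{\alpha_i}\,\theta_i+s\sqrt{1-\alpha_i}\,Z_i,\qquad i\le D.$$

This is an Ornstein–Uhlenbeck process with stationary variance $s^2$, started at $\theta_i$ and stopped at time $-\frac12\log\alpha_i$.

**Decoder.** Set

$$Y=\sum_{i\le D}\sqrt{\mu_i-r^2}\;z_i\psi_i .$$

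Subtracting $r^2$ from every squared semi-axis produces a confocal ellipsoid, which gives the method its name.

**Rejection test.** The mean squared displacement is

$$v^2=\mathbb E\|Y-f\|_2^2=\sum_i(1-\alpha_i)^2\mu_i\theta_i^2+r^2s^2T.$$

Accept $Y$ if $v<\|Y-f\|_2\le v+\delta r$, and otherwise redraw $Z$. The law of the accepted function is $K_f$.

**Inference.** Choose a training function uniformly at random and apply $K$. By Appendix S3.1, at most $500/\delta$ proposals are needed on average. Once the function is encoded, each proposal costs $O(D)$ operations.

### Training with an unknown kernel

Let $m=\lfloor n/2\rfloor$ and $k_0=\max\{8,\lceil2p+2\rceil\}$, and assume $m\ge k_0$. For an integer $k\in[k_0,m]$, let $\mathcal A_k$ be the set of self-adjoint finite-rank operators $A$ on $L^2$ with

$$0\preceq A\preceq(1-m^{-2/k})I,\qquad\det(I-A)\ge m^{-2}.$$

Write $Q_A(f)=\langle f,(I-A)f\rangle$.

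In the first stage, fit an ellipsoid to half of the data:

$$\hat\rho_k^{\,2}=\min_{A\in\mathcal A_k}\max_{j\le m}Q_A(f^{(j)}),\qquad\hat k\in\arg\min_k\ \hat\rho_k\Psi_p(k).\tag{4}$$

Compressing $A$ to the span of these $m$ functions preserves the objective and does not increase the eigenvalues of $A$. For each $k$, the problem is therefore a convex program over a compact set of matrices, and a minimizer can be chosen measurably. Let $\hat A$ and $\hat\rho$ correspond to $\hat k$, and put $\widehat{\mathcal B}=\{f:Q_{\hat A}(f)\le\hat\rho^2\}$. If $\hat\rho=0$, output the point mass at zero.

In the second stage, apply the radial retraction

$$\Pi f=f\min\{1,\hat\rho/Q_{\hat A}(f)^{1/2}\},\qquad\Pi0=0,$$

to the next $m$ observations. Run the generator of Proposition 5 on the results, with ellipsoid $\widehat{\mathcal B}$ and parameters $(m,\hat k,\hat\rho)$. Its output law is $\widehat P^{\rm ad}$.

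## References

1. J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS* (2020).
2. G. Kerrigan, J. Ley, P. Smyth. Diffusion generative models in infinite dimensions. *AISTATS* (2023).
3. S. Wang, Z. Dou, S. Shan, T.-R. Liu, L. Lu. FunDiff: Diffusion models over function spaces for physics-informed generative modeling. arXiv:2506.07902.
4. J. Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli* 26 (2020).
5. S. Singh, B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.
6. M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16 (1980).
7. N. Fournier. Convergence of the empirical measure in expected Wasserstein distance: non asymptotic explicit bounds in $\mathbb R^d$. arXiv:2209.00923.
8. Y. Gordon, H. König, C. Schütt. Geometric and probabilistic estimates for entropy and approximation numbers of operators. *J. Approx. Theory* 49 (1987).
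9. D. L. Donoho. Counting bits with Kolmogorov and Shannon. Technical report, Stanford University (2000).
10. H. Luschgy, G. Pagès. Sharp asymptotics of the Kolmogorov entropy for Gaussian measures. *J. Funct. Anal.* 212 (2004).
11. I. Dumer, M. S. Pinsker, V. V. Prelov. On coverings of ellipsoids in Euclidean spaces. *IEEE Trans. Inf. Theory* 50 (2004).
12. T. Allard, H. Bölcskei. Metric entropy of ellipsoids in Banach spaces: Techniques and precise asymptotics. arXiv:2504.18321.
13. T. Allard. Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.
14. B. Carl. Entropy numbers of diagonal operators with an application to eigenvalue problems. *J. Approx. Theory* 32 (1981).
15. J. W. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.
16. T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley (2006).
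17. A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21 (1975).
18. T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39 (1993).
19. S. Dereich, M. Scheutzow, R. Schottstedt. Constructive quantization: Approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013).
20. J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25 (2019).
21. S. Chewi, J. Niles-Weed, P. Rigollet. Statistical optimal transport. arXiv:2407.18163.
22. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer (1991).
23. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press (1997).
24. C. Villani. *Optimal Transport: Old and New*. Springer (2009).

## S1 Notations

The distance $W_p(P,P')$ is the infimum of $(\mathbb E\|X-X'\|_2^p)^{1/p}$ over couplings of $P$ and $P'$. Total variation is $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. We write $\pi_\sharp P$ for a pushforward, $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\log_+x=\max\{\log x,0\}$. Logarithms are natural, and $u_n\sim v_n$ means $u_n/v_n\to1$.

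## S2 Preliminaries

We use the following published results.

- **(P1) Gaussian isoperimetry [22].** If $E\subset\mathbb R^D$ has standard Gaussian measure $\Phi(z)$, then its Euclidean $t$-neighborhood has measure at least $\Phi(z+t)$.
- **(P2) Hypercontractivity [23].** A polynomial $U$ of degree at most two in jointly Gaussian variables satisfies $\mathbb EU^4\le81(\mathbb EU^2)^2$.
- **(P3) Symmetrization and contraction [22].** For a separable, uniformly bounded class $\mathcal G$ and independent random signs $\epsilon_j$,
$$\mathbb E\sup_{g\in\mathcal G}\int g_+\,d(P-P_m)\le2\,\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{j\le m}\epsilon_jg(f^{(j)}).$$
- **(P4) Transport inequalities [24].** The cost $W_p^p$ is jointly convex, and $W_p^p(P,P')\le2^{p-1}\int\|f\|_2^p\,d|P-P'|$. Also, $W_1(P,P')\ge\int\phi\,d(P'-P)$ for every bounded 1-Lipschitz $\phi$.
- **(P5) Carl's entropy estimate [14].** For $a>0$ and integers $M\ge1$, the set $\{t:\sum_ll^a|t_l|\le1\}$ can be covered by $2^M$ balls in $\ell^2$ of radius $C_aM^{-a-1/2}$.

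We also need three elementary facts.

**The critical radius.** For the RKHS ball, $e^{H(r)}=\max_{D\ge0}a_1\cdots a_D/r^D$, and the maximum is attained at $D=\#\{i:a_i>r\}$. Hence $H(\rho_n)=\log n$ and $a_1\cdots a_{D_n}=n\rho_n^{D_n}$. The last identity gives $\kappa_n\le D_n$.

If all $a_i$ are positive, then $\rho_n\ge a_Dn^{-1/D}$ for every fixed $D$. Thus $\kappa_n\to\infty$ and $\rho_n=n^{-o(1)}$.

**Convexity.** Under (2), the function $u\mapsto H(\rho e^u)$ is convex, is at most $\log n$ at $u=0$, and vanishes at $u=(\log n)/k$. Therefore

$$e^{H(t)}\le n(\rho/t)^k\qquad\text{for }\rho\le t\le\rho n^{1/k}.\tag{S1}$$

**Soft covering.** If a Markov kernel satisfies $K_f\le\Lambda$ for all $f$, then

$$\mathbb E\,\mathrm{TV}(PK,P_nK)\le\tfrac12\sqrt{|\Lambda|/n}.\tag{S2}$$

Indeed, let $h_f=dK_f/d\Lambda\in[0,1]$ and $\bar h=\int h_f\,dP(f)$. The density of $P_nK$ at $y$ has mean $\bar h(y)$ and variance at most $\bar h(y)/n$. By Cauchy–Schwarz, $\int\sqrt{\bar h}\,d\Lambda\le\sqrt{|\Lambda|}$, which gives (S2).

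## S3 Theoretical proofs

### S3.1 Proof of Lemma 4

Write $x_i=a_i\theta_i$ and $\tau=r^2s^2$. Before rejection, $Y$ has independent coordinates

$$Y_i=\alpha_ix_i+\sqrt{\tau\alpha_i}\,Z_i,\qquad i\le D.$$

Call its law $G_f$.

**Step 1: Displacement.** Put

$$Q(f)=\sum_i(1-\alpha_i)x_i^2=\sum_i\min\{\mu_i,r^2\}\theta_i^2\le r^2.$$

Since $\alpha_i(1-\alpha_i)x_i^2=r^2\alpha_i\theta_i^2$, we have

$$v^2=Q(f)+r^2\Big(s^2T-\sum_i\alpha_i\theta_i^2\Big).$$

By (3), the bracket lies in $(0,\delta]$. Thus

$$Q(f)\le v^2\le(1+\delta)r^2,\qquad\tau T\le2r^2.\tag{S3}$$

Every accepted $Y$ therefore satisfies $\|Y-f\|_2\le v+\delta r\le(1+2\delta)r$.

**Step 2: Acceptance probability.** The variable $U=\|Y-f\|_2^2-v^2$ is a nonconstant centered quadratic polynomial in $Z$. Let $\sigma^2=\mathbb EU^2$. Hölder's inequality and (P2) give

$$\mathbb E|U|\ge\sigma^3/(\mathbb EU^4)^{1/2}\ge\sigma/9.$$

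Hence $\mathbb EU_+=\mathbb EU_-\ge\sigma/18$. By Cauchy–Schwarz, each of the events $U>0$ and $U<0$ has probability at least $1/324$. It follows that $\mathbb P(\|Y-f\|_2\le v)=\Phi(z)$ with $|z|\le2.74$.

By (S3), the map $Z\mapsto\|Y-f\|_2$ is $\sqrt2\,r$-Lipschitz. Since $|z|+\delta/\sqrt2\le3.1$, (P1) gives

$$\mathbb P(\text{accept})\ge\Phi(z+\delta/\sqrt2)-\Phi(z)\ge\frac{\delta}{\sqrt2}\,\varphi(3.1)\ge\frac\delta{500}.$$

**Step 3: Domination.** Let $\Gamma_\tau$ be the centered Gaussian law on $\operatorname{span}(\psi_1,\dots,\psi_D)$ with independent coordinates of variance $\tau\alpha_i/(1-\alpha_i)$. Use $\prod_{i\le D}(1-\alpha_i)^{-1/2}=e^{H(r)}$ and the identity

$$(y-\alpha x)^2-(1-\alpha)y^2=\alpha\big[(y-x)^2-(1-\alpha)x^2\big].$$

They give

$$\frac{dG_f}{d\Gamma_\tau}(y)=e^{H(r)}\exp\Big(\frac{Q(f)-\|y-f\|_2^2}{2\tau}\Big),$$

where the coordinates $i>D$ cancel in the numerator.

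On the acceptance region, $\|y-f\|_2^2>v^2\ge Q(f)$. Consequently $K_f\le500\,\delta^{-1}e^{H(r)}\Gamma_\tau$. By (3), $\tau$ takes at most $2/\delta$ values as $f$ ranges over $\mathcal B$. Summing over these values, the measure

$$\Lambda=500\,\delta^{-1}e^{H(r)}\sum_\tau\Gamma_\tau$$

has the required properties. ∎

### S3.2 Proof of Proposition 5

If $r\ge a_1$, the error is at most $a_1\le r\le\rho\Psi_p(k)$. Suppose that $r<a_1$. Only finitely many semi-axes exceed $r$, because $r>\rho$ and $H(\rho)<\infty$.

**Step 1: Nested partitions.** Let $r_j=2^jr$, and let $J$ be the least index with $r_J\ge a_1$. By (S1),

$$e^{H(r_j)}\le n\,k^{-2p-2}\,2^{-jk},\qquad0\le j<J.\tag{S4}$$

Let $N_j$ be a maximal subset of $\mathcal B$ whose points are more than $4r_j$ apart. Then $|N_J|=1$. For $j<J$, apply Lemma 4 with radius $r_j$ and tolerance $1/2$. The closed balls of radius $2r_j$ around the points of $N_j$ are disjoint, and each has mass at least one under the dominating measure. Hence

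$$|N_j|\le4000\,e^{H(r_j)}.$$

The measures $\nu=PK$ and $\hat\nu=P_nK$ are carried by the $2r$-neighborhood of $\mathcal B$. On this set, let $\pi_0(y)$ be a point of $N_0$ nearest to $y$, and let $\pi_j(y)$ be a point of $N_j$ nearest to $\pi_{j-1}(y)$. Break ties in a fixed order. Then

$$\|y-\pi_j(y)\|_2\le6r+4(r_1+\dots+r_j)\le8r_j.$$

The fibers of the maps $\pi_j$ thus form nested partitions, with cells of diameter at most $16r_j$ at level $j$.

**Step 2: A coupling.** Put $\Delta=\mathrm{TV}(\nu,\hat\nu)$ and $\Delta_j=\mathrm{TV}(\pi_{j\sharp}\nu,\pi_{j\sharp}\hat\nu)$. Leave the common part of $\nu$ and $\hat\nu$ in place, so that mass $\Delta$ remains on each side. Match as much of the remainder as possible within the cells of level $0$, then within those of level $1$, and so on.

Matching inside a cell does not change the mass difference on any cell containing it. The unmatched mass after level $j$ is therefore $\Delta_j$, and $\Delta_J=0$. This proves

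$$W_p^p(\nu,\hat\nu)\le(16r)^p\Big(\Delta+\sum_{j=0}^{J-1}2^{(j+1)p}\Delta_j\Big).$$

**Step 3: Expectations.** Lemma 4, (S2) and (S4) give $\mathbb E\Delta\le\frac12\sqrt{1000}\,k^{-p}$. The kernel $\pi_{j\sharp}K_f$ is dominated by counting measure on $N_j$. Since $k/2\ge p+1$, the same bounds give

$$\mathbb E\Delta_j\le\sqrt{1000}\,k^{-p-1}2^{-j(p+1)}.$$

Summing and using $k\ge4$, we obtain

$$\mathbb EW_p^p(\nu,\hat\nu)\le\sqrt{1000}\,\Big(\frac{16r}k\Big)^p\Big(\frac12+\frac{2^{p+1}}k\Big)\le\sqrt{1000}\,\Big(\frac{32r}k\Big)^p.$$

Lemma 4 also gives $W_p(P,\nu)\le(1+2/k)r$. Now apply (1) and Minkowski's inequality, noting that $2+32\sqrt{1000}<1024$. ∎

### S3.3 Lower bound and proof of Theorem 1

**Lemma S1.** *Let $E\subset L^2$ be a solid $D$-dimensional ellipsoid with positive semi-axes $a_1,\dots,a_D$, where $D\ge3$. Every estimator based on $n$ observations satisfies*

$$\sup_{P(E)=1}\mathbb EW_1(P,\widehat P)\ge\Big(1-\frac2D\Big)t_0,\qquad t_0=\Big(\frac{a_1\cdots a_D}{Dn}\Big)^{1/D}.$$

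*Proof.* **Step 1: A random target.** Let $N=Dn$. Draw $g_1,\dots,g_N$ independently and uniformly from $E$, and let $P$ be uniform on these points. Generate the data as $g_{I_1},\dots,g_{I_n}$, with independent uniform indices $I_j$, and put $S=\{I_1,\dots,I_n\}$.

Condition on the indices, the points $(g_l)_{l\in S}$, and any randomization used by the estimator. Then $\widehat P$ is fixed, while the points $(g_l)_{l\notin S}$ remain uniform on $E$.

**Step 2: A test function.** Define the 1-Lipschitz function

$$\phi(y)=\min\Big\{t_0,\ \min_{l\notin S}\|y-g_l\|_2\Big\}.$$

It vanishes at every unobserved atom, so $\int\phi\,dP\le t_0n/N=t_0/D$.

A ball of radius $t$ in $L^2$ meets the affine span of $E$ in a ball of radius at most $t$. It therefore contains a uniform point of $E$ with probability at most $t^D/(a_1\cdots a_D)=(t/t_0)^D/N$. By a union bound, for every fixed $y$ the conditional expectation of $\phi(y)$ is at least

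$$\int_0^{t_0}\big(1-(t/t_0)^D\big)\,dt=t_0\Big(1-\frac1{D+1}\Big).$$

Integrating against $\widehat P$ and using (P4), the risk averaged over the random target is at least $t_0(1-2/D)$. The worst-case risk is no smaller. ∎

For the lower bound in Theorem 1, apply Lemma S1 to $\mathcal B\cap\operatorname{span}(\psi_1,\dots,\psi_{D_n})$. Here $D_n\ge\kappa_n\ge4$ and $t_0=D_n^{-1/D_n}\rho_n$. For the upper bound, apply Proposition 5 with $\rho=\rho_n$ and $k=\kappa_n$. Appendix S2 shows that $\kappa_n\to\infty$ when the rank is infinite. ∎

### S3.4 Proof of Theorem 2

Let $k_*=\min\{\lfloor\kappa_m\rfloor,m\}$. This tends to infinity, so we may assume $k_*\ge k_0$.

**Step 1: The true ball is a candidate.** Consider

$$A_*=\sum_i(1-\rho_m^2/\mu_i)_+\,\psi_i\otimes\psi_i.$$

It satisfies $\det(I-A_*)=e^{-2H(\rho_m)}=m^{-2}$ and $\|A_*\|=1-m^{-2/\kappa_m}\le1-m^{-2/k_*}$. Thus $A_*\in\mathcal A_{k_*}$. Moreover, $Q_{A_*}\le\rho_m^2$ on $\mathcal B$. By (4),

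$$\hat\rho\,\Psi_p(\hat k)\le\rho_m\Psi_p(k_*).$$

**Step 2: Estimation on the fitted ellipsoid.** Suppose that $\hat\rho>0$. The semi-axes of $\widehat{\mathcal B}$ are $\hat\rho(1-\lambda_i)^{-1/2}$, where $\lambda_i$ are the eigenvalues of $\hat A$, zeros included. The constraints defining $\mathcal A_{\hat k}$ therefore give (2) with parameters $(m,\hat k,\hat\rho)$.

Given the first half of the data, the retracted observations are i.i.d. from $\Pi_\sharp P$. Proposition 5 and Step 1 yield

$$\big(\mathbb EW_p^p(\Pi_\sharp P,\widehat P^{\rm ad})\big)^{1/p}\le\rho_m\Psi_p(k_*).\tag{S5}$$

The event $\hat\rho=0$ contributes nothing, since both measures are then the point mass at zero.

**Step 3: Cost of the retraction.** We have $\hat\rho\le a_1$ and

$$\|\hat A\|_{\rm HS}^2\le\operatorname{tr}\hat A\le-\log\det(I-\hat A)\le2\log m.$$

Apply (P3) to the functions

$$f\mapsto\|f\|_2^2-\langle A,f\otimes f\rangle_{\rm HS}-u,\qquad\|A\|_{\rm HS}^2\le2\log m,\quad0\le u\le a_1^2.$$

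In the Rademacher average, the first term has mean zero. The other two are controlled by $\mathbb E\|\sum_j\epsilon_jf^{(j)}\otimes f^{(j)}\|_{\rm HS}\le a_1^2\sqrt m$ and $\mathbb E|\sum_j\epsilon_j|\le\sqrt m$. Since $(Q_{\hat A}-\hat\rho^2)_+$ vanishes on the first half of the data,

$$\mathbb E\int(Q_{\hat A}-\hat\rho^2)_+\,dP\le\frac{2a_1^2(1+\sqrt{2\log m})}{\sqrt m}.$$

As $\hat k\ge8$, we have $\|f\|_2\le m^{1/8}Q_{\hat A}(f)^{1/2}$. Hence

$$\|f-\Pi f\|_2\le m^{1/8}\big(Q_{\hat A}(f)^{1/2}-\hat\rho\big)_+\le m^{1/8}\big(Q_{\hat A}(f)-\hat\rho^2\big)_+^{1/2}.$$

Also, $\|f-\Pi f\|_2\le a_1$ on $\mathcal B$. Jensen's inequality now gives, with an absolute constant $C$,

$$\mathbb EW_p^p(P,\Pi_\sharp P)\le a_1^{p-1}\,\mathbb E\int\|f-\Pi f\|_2\,dP\le Ca_1^pm^{-1/10}.\tag{S6}$$

**Step 4: Conclusion.** Apply (S1) with $\rho=\rho_n$, $k=\kappa_n$ and $t=\rho_n(n/m)^{1/\kappa_n}$. It gives $H(t)\le\log m$, so $\rho_m\le t\le3^{1/\kappa_n}\rho_n$. By (S5) and (S6), uniformly in $P$,

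$$\big(\mathbb EW_p^p(P,\widehat P^{\rm ad})\big)^{1/p}\le3^{1/\kappa_n}\Psi_p(k_*)\rho_n+C^{1/p}a_1m^{-1/(10p)}.$$

The right side is $(1+o(1))\rho_n$, because $\rho_n=n^{-o(1)}$. Theorem 1 supplies the matching lower bound. ∎

### S3.5 Proof of Theorem 3

The class contains every distribution on $\mathcal B$, so only the upper bound needs proof. Put $k=\min\{\kappa_n,\log n\}$, and take $n$ large.

**Step 1: Shells.** For $l\ge1$, consider the shell $\{(l-1)/k\le\|f\|_{\mathcal H}<l/k\}$. Let $w_l$ be its probability, $P^l$ the conditional law on it, and $n_l$ the number of observations in it. Write $\hat w_l=n_l/n$.

If $n_l\ge1$, then (S1) shows that the ellipsoid $(l/k)\mathcal B$ satisfies (2) with sample size $n_l$ and radius $(l/k)\rho_n\hat w_l^{-1/k}$. Let $\widehat P^l$ be the estimator of Proposition 5 built from the observations in this shell. Set

$$\widehat P=\sum_l\hat w_l\widehat P^l,\qquad\widetilde P=\sum_l\hat w_lP^l.$$

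**Step 2: A moment bound.** Suppose that $0<\eta\le1/2$ and $q'=(p+2\eta)/(1-\eta)\le q$. On shell $l$ we have $l/k\le\|f\|_{\mathcal H}+1/k$, so Minkowski's inequality gives $\sum_lw_l(l/k)^{q'}\le(1+1/k)^{q'}$. By Hölder's inequality,

$$S(\eta):=\sum_lw_l^{1-\eta}(l/k)^p=k^{2\eta}\sum_l\big[w_l(l/k)^{q'}\big]^{1-\eta}(l^{-2})^\eta\le(2k^2)^\eta(1+1/k)^{p+2\eta}.$$

**Step 3: The two errors.** Condition on the shell labels, and apply Proposition 5 and the convexity of $W_p^p$. Jensen's inequality gives $\mathbb E\hat w_l^{1-p/k}\le w_l^{1-p/k}$, so

$$\mathbb EW_p^p(\widetilde P,\widehat P)\le\rho_n^p\,\Psi_p(k)^p\,S(p/k)\le(1+o(1))\rho_n^p.$$

Next, fix $\eta$ as in Step 2, depending only on $p$ and $q$. We have

$$\mathbb E|\hat w_l-w_l|\le\min\{2w_l,\sqrt{w_l/n}\}\le2w_l^{1-\eta}n^{-\eta}.$$

Since $\|f\|_2\le a_1\|f\|_{\mathcal H}$ and $k\le\log n$, (P4) gives

$$\mathbb EW_p^p(P,\widetilde P)\le2^pa_1^pn^{-\eta}S(\eta)\le n^{-\eta+o(1)}=o(\rho_n^p).$$

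Both estimates are uniform in $P$, and the triangle inequality finishes the proof. ∎

### S3.6 Proof of Corollary 6

Write $\rho_n=\max_Du_Dn^{-1/D}$, where $u_D=(a_1\cdots a_D)^{1/D}$. For any positive sequence $u_D\to0$, the maximizing indices tend to infinity with $n$. Replacing $u_D$ by an asymptotically equivalent positive sequence therefore changes the maximum by a factor $1+o(1)$.

Under Assumption 1, Stirling's formula gives $u_D\sim c(e/D)^\beta$. Over real $D$, the maximum of $c(e/D)^\beta n^{-1/D}$ is $c(\beta/\log n)^\beta$, attained at $D=\beta^{-1}\log n$. Rounding $D$ changes the value by a factor $1+o(1)$.

Under Assumption 2,

$$\log(c/u_D)=\frac bD\sum_{i\le D}i^\gamma+o(1)=\frac{bD^\gamma}{1+\gamma}+O(D^{\gamma-1})+o(1).$$

The remainder tends to $0$ if $\gamma<1$, and to $b/2$ if $\gamma=1$. It is $o(D^\gamma)$ for every $\gamma$. Over real $D$, the minimum of $bD^\gamma/(1+\gamma)+(\log n)/D$ is $L_n$, attained at $D_*=(L_n/b)^{1/\gamma}$. Rounding changes this value by $O(D_*^{\gamma-2})$. All the claims now follow from Theorem 1. ∎

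### S3.7 Proof of Proposition 7

**Step 1: A second entropy function.** For $\sigma>0$, set

$$\xi_i=\Big(1-\frac{\sigma^2}{2\mu_i}\Big)_+,\qquad G(\sigma)=-\frac12\sum_i\log(1-\xi_i^2).$$

Both $G$ and $H$ are monotone in each $\mu_i$, and for exact power laws they are Riemann sums of monotone integrable functions. As $\sigma\to0$, this gives $H(\sigma)\sim\beta(c/\sigma)^{1/\beta}$ and

$$G(\sigma)\sim\Big(\frac{\sqrt2c}{\sigma}\Big)^{1/\beta}\int_0^1-\frac12\log\big(u^{2\beta}(2-u^{2\beta})\big)\,du=\beta\Big(\frac{M_\beta c}\sigma\Big)^{1/\beta}.$$

We have $1-(1-y/2)_+^2\le\min\{y,1\}$, strictly for $0<y<2$. Comparing the two limiting integrals shows that $M_\beta>1$.

Fix $0<\varepsilon<1/2$, and take $\sigma=(1-\varepsilon)M_\beta\rho_n$. Then $ne^{-G(\sigma)}\to0$.

**Step 2: The target.** Let $X$ be centered Gaussian with independent coordinates of variance $\lambda_i=\tau\xi_i/(1-\xi_i^2)$. Choose $\tau$ so that $\sum_i\lambda_i/\mu_i=1-\varepsilon$.

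The ratios $\lambda_i/\mu_i$ are proportional to $\xi_i/(1+\xi_i)$, and $\sum_i\xi_i\to\infty$. Their maximum thus tends to zero, and Chebyshev's inequality gives $\|X\|_{\mathcal H}^2\to1-\varepsilon$ in probability. Let $P$ be the law of $X$ conditioned on the set $E=\{1-2\varepsilon\le\|x\|_{\mathcal H}^2\le1\}$.

**Step 3: Close pairs are rare.** Consider two jointly Gaussian copies of $X$, independent across coordinates, with correlation $\xi_i$ in coordinate $i$. Their density with respect to two independent copies is

$$\exp\Big(G(\sigma)+\frac1{2\tau}\Big[\frac{\sigma^2}2\big(\|x\|_{\mathcal H}^2+\|y\|_{\mathcal H}^2\big)-\|x-y\|_2^2\Big]\Big).$$

This is at least $e^{G(\sigma)}$ when $x,y\in E$ and $\|x-y\|_2\le t:=\sigma\sqrt{1-2\varepsilon}$. Since the density integrates to one,

$$P^{\otimes2}\{\|x-y\|_2\le t\}\le(1+o(1))e^{-G(\sigma)}=o(1/n).$$

If $\widehat P$ is supported on the data, a union bound now gives

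$$\mathbb EW_1(P,\widehat P)\ge\mathbb E\int\min_j\|x-f^{(j)}\|_2\,dP(x)\ge(1-o(1))t.$$

Let $\varepsilon\downarrow0$. ∎

### S3.8 Proof of Theorem 8

Constants here depend only on $d$ and $p$. Fix a real smooth function $\chi$ that is supported in $(-\pi,\pi)^d$ and equals one on $\Omega$.

**Step 1: Lower bound.** The functions $e_j(x)=\cos(2\pi j\cdot x)$, for $j\in\{1,\dots,m\}^d$, are orthogonal in $L^2(\Omega)$ and have norm $1/\sqrt2$. The extension $\chi e_j$ shows that $\|e_j\|_{\rm sp}\le Cm^2$. Hence $\sum_jt_je_j\in\mathcal F_s$ whenever $\|t\|_1\le cm^{-2}$.

It follows that $\mathcal F_s$ contains a Euclidean ball of dimension $D=m^d$ and radius $c'm^{-2}D^{-1/2}$. Lemma S1, with $m=\lceil(\log n)^{1/d}\rceil$, gives a lower bound of order $(\log n)^{-1/2-2/d}$.

**Step 2: Fourier coefficients.** Let $f\in\mathcal F_s$, and choose an extension with $\int\|\omega\|_1^2|\hat F|\le2$. Since $\hat F\in L^2$ is locally integrable, we can write $f=\ell+g+h$ on $\Omega$, where $\ell$ is affine and

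$$g(x)=\int_{\|\omega\|_1\le1}(e^{i\omega\cdot x}-1-i\omega\cdot x)\hat F(\omega)\,d\omega,\qquad h(x)=\int_{\|\omega\|_1>1}e^{i\omega\cdot x}\hat F(\omega)\,d\omega.$$

On $[-\pi,\pi]^d$, the bracket defining $g$ and its derivatives up to order $d+3$ are bounded by $C\|\omega\|_1^2$. Also $|h|\le2$, and $|f|\le1$ on $\Omega$. Thus $\ell$ is bounded on $\Omega$, so its coefficients are bounded.

The Fourier coefficients of $\chi(\ell+g)$ on $[-\pi,\pi]^d$ are therefore $O((1+|j|)^{-d-3})$. For $\chi h$, we use the rapid decay of $\hat\chi$:

$$\sum_{j\in\mathbb Z^d}(1+|j|)^2|\hat\chi(j-\omega)|\le C(1+|\omega|)^2.$$

Together, these estimates show that on $\Omega$,

$$f=\sum_jt_je^{ij\cdot x}\qquad\text{with}\qquad\sum_j(1+|j|)^2|t_j|\le C.$$

**Step 3: Upper bound.** Take real parts, and order the real trigonometric basis by frequency. The weight of the $l$-th coefficient has order $l^{2/d}$. By (P5), $\mathcal F_s$ has an $\varepsilon$-net of at most $\sqrt n$ points, with $\varepsilon\le C(\log n)^{-1/2-2/d}$. After doubling $\varepsilon$, we may take the net inside $\mathcal F_s$, which has diameter at most $2$.

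Round each observation to a nearest point of the net, and output the empirical measure of the rounded data. Rounding moves $P$ by at most $\varepsilon$. By (S2), the expected total variation between the rounded law and its empirical measure is at most $n^{-1/4}$. Hence

$$\big(\mathbb EW_p^p(P,\widehat P)\big)^{1/p}\le\varepsilon+2n^{-1/(4p)}\le C(\log n)^{-1/2-2/d}.\qquad∎$$
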